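\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Social Learning with Endogenous Observation\\ and Partly Hidden Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents move in sequence, receive private signals about a binary state, and choose which predecessors to observe, subject to a capacity constraint. They differ in how much evidence they need before acting. Each agent's threshold is the sum of a public label, drawn with full support on the real line, and an independent hidden term. I show that if observation is free and the hidden term has an exponential moment, a fixed finite capacity yields asymptotic learning in every equilibrium. The signals may be bounded and arbitrarily weak, and the hidden term may have arbitrarily large variance. The tail condition cannot be dropped. For symmetric hidden terms with a well-defined tail rate, and signals satisfying a mild moment condition, some bounded capacity produces learning if and only if the tail decays at least exponentially. The proof shows that the majority vote of a panel with evenly spaced labels is, on average over tastes, almost as useful as a predecessor who shares one's own taste, however the equilibrium network has correlated past actions.

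\medskip\noindent\textbf{Keywords:} Social learning, Network formation, Heterogeneous preferences, Bounded beliefs, Information aggregation

\smallskip\noindent\textbf{JEL Classification:} C72, D83, D85
\end{abstract}

\section{Introduction}

How many people must one watch in order to learn from their choices, when one does not know what they want? Consider a firm deciding whether to adopt a technology. It can survey a few firms that have already decided, and it can select them by visible traits such as size or location. But an adopter may have had good news about the technology, or merely a low private cost of adoption. Every surveyed firm faced the same ambiguity in its own survey. Errors of interpretation thus enter at each link of the network, and they may destroy information faster than private signals supply it.

Song \cite{Song} introduced a model in which agents choose whom to observe, up to a capacity constraint. All agents in that model have the same preferences. With free observation and unbounded private beliefs one observation is enough for learning, because an agent can copy a predecessor and then improve on her. With costly observation and strong private beliefs, the capacity must tend to infinity. The first question that Song leaves open is what happens when preferences differ. The difficulty is that copying someone no longer guarantees her payoff. In exogenous networks, Lobel and Sadler \cite{LS} show that private differences in taste can stop learning when neighborhoods are bounded, even if private beliefs are unbounded.

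This paper answers the question for the standard random-utility form of heterogeneity. Agent $n$ prefers action $1$ when her posterior log-odds exceed
\[
\tau_n=y_n+\xi_n .
\]
The label $y_n$ is public and has full support on $\R$. The term $\xi_n$ is independent of the label and known only to her. Probit and logit specifications with an unbounded covariate are examples.

There are two main results. Theorem \ref{thm:yes} assumes that observation is free and that $\xi_n$ has an exponential moment. It gives an explicit finite capacity at which asymptotic learning occurs in every equilibrium. It applies to every informative signal structure, including those with bounded beliefs. The labels may be very poor guides to preferences. If tastes are normal, for instance, one public trait that is jointly normal with taste is enough, provided that the correlation is not exactly zero.

Theorem \ref{thm:no} goes in the other direction. Suppose that $\xi_n$ is symmetric, that its tail decays at exponential rate $\kappa\ge0$, and that signals satisfy a moment condition met by bounded and by normal signals. Then learning fails in every equilibrium if capacity is bounded by a number below $1/(2\kappa)$. In this class, therefore, a bounded capacity can support learning exactly when $\kappa>0$. The strength of the signals and the variance of the hidden term play no part in this criterion.

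The idea behind Theorem \ref{thm:yes} is as follows. An agent with taste $x$ would like to copy a predecessor with taste $x$, but she cannot identify one. She can instead assemble a panel whose labels are evenly spaced over a wide interval around $x$, and follow its majority. The hidden terms move individual members along the taste axis, but they leave the distribution of tastes near $x$ approximately uniform. They act much like a permutation of the panel, and a majority vote is unaffected by permutations.

Two obstacles stand between this idea and a proof. The members of the panel may have learned from one another or from common sources, in ways that depend on an equilibrium that we cannot compute. Also, a panel of fixed size makes sampling errors, whose cost has to vanish along with the loss that remains in society. I show that a sufficiently large finite panel multiplies the loss, integrated over all tastes, by a factor arbitrarily close to one. This holds whatever the correlation and however small the loss. A private signal then multiplies the same integral by a fixed factor below one, so its limit must be zero.

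Section 2 discusses related work. Sections 3 and 4 set up the model and the measure of loss. Section 5 contains the main theorems. Section 6 adds a cost of observation. Section 7 treats a single observation, large cohorts and more than two states, and Section 8 concludes. Proofs are in the Appendix.

\section{Literature Review}

Banerjee \cite{Ban} and Bikhchandani, Hirshleifer and Welch \cite{BHW} showed that agents who see all earlier actions may herd on a wrong one. With common preferences, Smith and S{\o}rensen \cite{SS} showed that this is avoided exactly when private beliefs are unbounded. Banerjee and Fudenberg \cite{BF} and Acemoglu et al.\ \cite{ADLO} treated partial observation by comparing each agent with a predecessor whom she could imitate. My proof uses this improvement principle. Its main new ingredient is a substitute for imitation that works when preferences are hidden.

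With bounded beliefs, the known positive results for common preferences rely on specially constructed networks. Acemoglu et al.\ \cite{ADLO} give stochastic examples. Sugano \cite{Sug} constructs a deterministic network, with growing neighborhoods, on which every equilibrium learns. Chen \cite{Chen} constructs one with bounded neighborhoods, for binary signals and a particular tie-breaking rule. Drakopoulos, Ozdaglar and Tsitsiklis \cite{DOT} obtain learning from two predecessors when a designer prescribes the decision rules. In the present paper both the links and the actions are chosen by self-interested agents.

The closest work on heterogeneous preferences is by Goeree, Palfrey and Rogers \cite{GPR} and Lobel and Sadler \cite{LS}. The former show that private tastes with full support produce learning when the entire history is observed. The latter find that diversity helps in dense networks and hurts in sparse ones, and they restore learning in sparse networks by combining unbounded beliefs with strong homophily. Theorem \ref{thm:yes} needs neither growing neighborhoods, nor unbounded beliefs, nor neighbors whose tastes are known to be close to one's own. It needs a noisy public label and the freedom to choose whom to observe. Theorem \ref{thm:no} adapts the idea behind the negative result of \cite{LS} to labels and chosen neighborhoods. Sethi and Yildiz \cite{SY} and Aybas and Jackson \cite{AJ} study other models in which similarity, or knowledge of a source's bias, affects what can be learned from her.

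I borrow three further ideas. The value of coarse advice from a like-minded source goes back to Calvert \cite{Cal} and Suen \cite{Suen}. Counting binary responses along an evenly spaced covariate in order to locate a threshold is the principle of the Spearman--K\"arber estimator in bioassay, and of Lewbel's special regressor \cite{Lew}. Passing to weak limits to obtain conditionally independent events comes from R\'enyi's theory of stable sequences \cite{Ren}.

\section{Model}

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ takes each value with probability $\frac12$. Agents $n=1,2,\dots$ receive signals $s_n$ that are i.i.d.\ given $\theta$, with strictly positive densities $f_0,f_1$ with respect to a common measure. Write $\ell=\log(f_1/f_0)$ for the log-likelihood ratio of a signal, and let
\[
\Delta=\Prob(\ell>0\mid\theta=1)-\Prob(\ell>0\mid\theta=0)
\]
be the total variation distance between the two signal distributions. I assume that signals are informative, that is, $\Delta>0$. Private beliefs are \emph{bounded} if $\ell$ is bounded. Neither symmetry nor continuity is required.

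\subsection{Preferences}

Agent $n$ chooses $a_n\in\{0,1\}$. She loses nothing if $a_n=\theta$. She loses $e^{\tau_n/2}$ if she chooses $1$ in state $0$, and $e^{-\tau_n/2}$ if she chooses $0$ in state $1$. Every pair of positive losses has this form up to scale. She strictly prefers action $1$ exactly when her posterior log-odds on state $1$ exceed her \emph{taste} $\tau_n$.

Tastes are $\tau_n=y_n+\xi_n$. The \emph{labels} $y_n$ are i.i.d.\ with full support on $\R$. The \emph{hidden terms} $\xi_n$ are i.i.d.\ copies of a random variable $\xi$ with distribution function $H$. The two sequences are independent of each other, and of the state and the signals. Agent $n$ knows $y_1,\dots,y_n$ and her own $\xi_n$.

\begin{defn}
The hidden term has an \textbf{exponential moment} if $\E e^{\gamma|\xi|}<\infty$ for some $\gamma>0$. A symmetric hidden term with unbounded support has \textbf{tail rate} $\kappa\in[0,\infty]$ if
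\[
\lim_{t\to\infty}\frac{\Prob(\xi>t+1)}{\Prob(\xi>t)}=e^{-\kappa}.
\]
A bounded hidden term has tail rate $\infty$.
\end{defn}

A positive tail rate implies an exponential moment. Whenever an exponential moment exists, I move the mean of $\xi$ into the label and fix a number $b$ such that
\begin{equation}\label{eq:b}
\E\xi=0,\qquad b\ge1,\qquad \E e^{|\xi|/b}\le2 .
\end{equation}

\subsection{The Sequential Decision Process}

As in \cite{Song}, there is a deterministic capacity structure $\{K(n)\}$. Agent $n$ selects a neighborhood $B(n)\subset\{1,\dots,n-1\}$ with $|B(n)|\le K(n)$, sees all the actions in it at once, and then acts. She does not see anyone else's signal, hidden term or neighborhood. A nonempty neighborhood costs $c\ge0$. Except in Section 6, I take $c=0$.

The neighborhood may depend on the labels and on the agent's own taste. Under the \emph{signal-first} timing, which is Song's main specification, it may also depend on her signal. Under the \emph{observation-first} timing it may not. The results hold under both timings unless stated otherwise.

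\section{Equilibrium and Learning}

\subsection{Equilibrium}

A strategy specifies a neighborhood and an action as measurable functions of the information available when each is chosen. A profile of pure strategies is an \emph{equilibrium} if, for every $n$ and every value of $(y_1,\dots,y_n,\xi_n)$, agent $n$'s strategy minimizes her expected loss given the strategies of her predecessors. All choice sets are finite, so an equilibrium can be constructed one agent at a time.

\begin{defn}
\textbf{Asymptotic learning} occurs in an equilibrium if $\Prob(a_n=\theta)\to1$.
\end{defn}

\subsection{The Loss Profile}

Fix an equilibrium and a realization of the labels. Let $\Prob_\theta$ and $\E_\theta$ denote probability and expectation given the labels and the state. For a $\{0,1\}$-valued decision $d$, put
\[
L_x(d)=e^{x/2}\,\Prob_0(d=1)+e^{-x/2}\,\Prob_1(d=0).
\]
This is twice the expected loss of $d$ for someone with taste $x$. Let $V_{n,k}(x)$ be the least value of $L_x$ that agent $n$ could reach with her signal and capacity $k$. Put $\underline K=\liminf_n K(n)$ and
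\[
V_n=V_{n,K(n)},\qquad V=\inf\{V_{n,k}: n\ge1,\ k\text{ finite},\ k\le\underline K\}.
\]
The function $V$ is the long-run \emph{loss profile}. A \emph{$k$-rule} is a $\{0,1\}$-valued function of the actions of a fixed set of at most $k$ agents. Let $W_k(x)$ be the infimum of $L_x(d)$ over all $k$-rules $d$. Thus $W_k$ describes what can eventually be achieved with $k$ observations and no signal.

Call a function $U:\R\to[0,\infty)$ \emph{tame} if $U(x)\le e^{|x-x'|/2}U(x')$ for all $x,x'$. Each function $x\mapsto L_x(d)$ is tame, and so are sums and infima of tame functions. Hence $V_{n,k}$, $V$ and $W_k$ are tame. They are at most $e^{-|x|/2}$, because constant decisions are available, so their integrals over $\R$ are at most $4$.

Finally, let $A_n(t)$ be the action that agent $n$ would take if her hidden term were $t$. It is a function of $t$, $s_1,\dots,s_n$ and $\xi_1,\dots,\xi_{n-1}$, and $a_n=A_n(\xi_n)$.

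\begin{defn}\label{def:att}
A tame integrable function $U$ is \textbf{attained} if for every $y\in\R$ there is an infinite sequence of agents along which
\[
\limsup_n L_{y+t}(A_n(t))\le U(y+t)\quad\text{for all }t\in\R .
\]
\end{defn}

\begin{lem}\label{lem:basic}
Let $c=0$. In every equilibrium, $V$ is attained for almost every label sequence. If $\int V=0$ for almost every label sequence, then asymptotic learning occurs.
\end{lem}

\section{Learning with Zero Cost}

\subsection{When Bounded Capacity Suffices}

\begin{thm}\label{thm:yes}
Suppose that $c=0$ and that the hidden term has an exponential moment. There is a finite $K^*$ such that, if $K(n)\ge K^*$ for all large $n$, asymptotic learning occurs in every equilibrium. With $b$ as in \eqref{eq:b}, one can take
\[
K^*\le C\,\frac{b^2}{\Delta^4}\,\log^2\frac{2b}{\Delta},
\]
where $C$ is an absolute constant.
\end{thm}

The capacity $K^*$ does not depend on the distribution of the labels. In particular, all but an arbitrarily small fraction of the population may carry the same label.

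\begin{thm}\label{thm:no}
Suppose that the hidden term is symmetric with tail rate $\kappa$, and that $\E_\theta e^{|\ell|/2}<\infty$ in both states. Let $K\ge1$ satisfy $2K\kappa<1$. If $K(n)\le K$ for all $n$, then $\inf_n\Prob(a_n\ne\theta)>0$ in every equilibrium.
\end{thm}

The reason is a feedback between evidence and dissent. Suppose that no neighborhood can move log-odds by more than $\Gamma$. Moving an agent's evidence from $-\Gamma$ to $\Gamma$ changes the probability of either action by a factor of at most about $e^{2\kappa\Gamma}$. So $K$ actions move an observer's log-odds by at most about $2K\kappa\Gamma$. When $2K\kappa<1$, a large enough bound $\Gamma$ reproduces itself forever.

\begin{cor}\label{cor:iff}
Suppose that $c=0$, that the hidden term is symmetric with tail rate $\kappa$, and that $\E_\theta e^{|\ell|/2}<\infty$ in both states. The following are equivalent:
\begin{itemize}
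\item[(a)] $\kappa>0$;
\item[(b)] for some bounded capacity structure, asymptotic learning occurs in every equilibrium;
\item[(c)] for some bounded capacity structure, asymptotic learning occurs in some equilibrium.
\end{itemize}
\end{cor}

\subsection{Outline of the Proof of Theorem \ref{thm:yes}}

Four lemmas are needed. The first deals with correlation. Let $\omega$ denote the entire sequence of signals and hidden terms. For $g:\{0,1\}^J\to\{0,1\}$ with $J$ finite, let $\hat g((p_i)_{i\in J})$ be the expectation of $g$ when its arguments are independent Bernoulli variables with means $p_i$.

\begin{lem}\label{lem:limit}
Let $U$ be attained and let $\delta>0$. There are measurable functions $\bar A_i^\theta(\omega,t)\in[0,1]$, for $i\in\Z$ and $\theta\in\{0,1\}$, with the following properties. Write $p_i^\theta(\omega)=\int\bar A_i^\theta(\omega,t)\,dH(t)$.
\begin{itemize}
\item[(a)] For every $i$,
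\[
\int\Big[e^{(i\delta+t)/2}\,\E_0\bar A_i^0(\cdot,t)+e^{-(i\delta+t)/2}\,\E_1\big(1-\bar A_i^1(\cdot,t)\big)\Big]dH(t)\le\E U(i\delta+\xi).
\]
\item[(b)] For every finite $J\subset\Z$, every $g:\{0,1\}^J\to\{0,1\}$ and every $\eta>0$, there are distinct agents $(n_i)_{i\in J}$ such that, in both states,
\[
\big|\E_\theta\, g((a_{n_i})_{i\in J})-\E_\theta\,\hat g((p_i^\theta)_{i\in J})\big|<\eta .
\]
\end{itemize}
\end{lem}

In words, an agent can find predecessors whose actions look independent given a common shock. We know nothing about this shock except the bound on its average cost in part (a). The next lemma is therefore proved for each value of the shock separately. It is the central step.

Assume \eqref{eq:b}. Given $\varepsilon\in(0,1]$, define
\begin{equation}\label{eq:par}
R=8b\log\frac{16b}{\varepsilon},\qquad k=2m+1=\text{the least odd integer}\ge\frac{64R^2}{\varepsilon^2},\qquad\delta=\frac{2R}{k}.
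\end{equation}
Note that $\delta\le\varepsilon/2$. A panel will have $k$ members whose labels are $\delta$ apart.

\begin{lem}[Panel inequality]\label{lem:panel}
Assume \eqref{eq:b} and \eqref{eq:par}. Let $\phi_i:\R\to[0,1]$, $i\in\Z$, be measurable. Take independent Bernoulli variables with means $p_i=\E\phi_i(\xi)$, and let $M_j$ be the probability that a majority of those with $|i-j|\le m$ equal $1$. Then
\[
\sum_{j\in\Z}e^{j\delta/2}M_j\le e^{(\delta+3\varepsilon)/2}\sum_{i\in\Z}\E\big[e^{(i\delta+\xi)/2}\phi_i(\xi)\big].
\]
\end{lem}

Think of $\phi_i(t)$ as the probability that an agent with label $i\delta$ and hidden term $t$ errs in state $0$. The sum on the right is then the total loss of these agents, evaluated at their true tastes. The sum on the left is the total loss of observers with tastes $j\delta$ who follow their panels. The inequality has no additive error term. This is why a fixed panel size remains adequate as losses tend to zero.

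\begin{lem}[Imitation]\label{lem:imit}
Assume \eqref{eq:b} and \eqref{eq:par}. If $U$ is attained, then $\int W_k\le e^{2\varepsilon}\int U$.
\end{lem}

\begin{lem}[Improvement]\label{lem:impr}
For any $k\ge1$, if $\underline K\ge2k$, then $\int V\le\sqrt{1-\Delta^2}\int W_k$.
\end{lem}

Taking $U=V$ and $\varepsilon$ small, the last two lemmas force $\int V=0$. The panel is only a feasible deviation. Agents may do something quite different in equilibrium, but they cannot do worse.

\subsection{Examples}

\emph{Probit.} Let tastes be normal, and let each agent have a public trait that is jointly normal with her taste, with nonzero correlation. Take the label to be the expected taste given the trait. It has full support, and the residual is normal and independent of it. Theorem \ref{thm:yes} applies, with a capacity that can be chosen independently of the correlation.

\emph{Logit.} Let $H(t)=1/(1+e^{-t/\sigma})$ with $\sigma\ge1$. Then $\kappa=1/\sigma$, and $b=3\sigma$ satisfies \eqref{eq:b}. For a fixed bounded or normal signal structure, the least constant capacity at which every equilibrium learns is at least $\sigma/2$ and at most of order $\sigma^2\log^2(2\sigma)$.

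\emph{Student.} If $\xi$ has a Student distribution, then $\kappa=0$. With bounded or normal signals no bounded capacity produces learning, however small the scale of $\xi$ and however many degrees of freedom it has.

\section{Costly Learning}

When $c>0$, the scale of an agent's losses matters. Let agent $n$'s losses from mistakes be multiplied by a public \emph{stake} $\lambda_n>0$. Stakes are i.i.d.\ and independent of everything else. The function $V_n$ keeps its meaning, now conditional on stakes as well as labels. It describes the mistakes that remain after paying to observe.

\begin{prop}\label{prop:cost}
Suppose that $c>0$, that the hidden term has an exponential moment, and that $K(n)\ge K^*$ for all large $n$, with $K^*$ as in Theorem \ref{thm:yes}. The following hold in every equilibrium.
\begin{itemize}
\item[(a)] If $\Prob(\lambda_n\ge\lambda)>0$ and $\eta=2c/\lambda\le1$, then almost surely
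\[
\limsup_n V_n(x)\le\frac{10}{\Delta^2}\,e^{|x|/2}\,\eta\Big(1+\log\frac1\eta\Big)\quad\text{for all }x .
\]
\item[(b)] If stakes have unbounded support, then almost surely, for each given taste and stake, agent $n$'s expected loss including the cost converges to that of an agent who can buy the true state at price $c$.
\end{itemize}
\end{prop}

Part (a) shows that Theorem \ref{thm:yes} is robust to a small cost, with no increase in capacity. Part (b) is the payoff version of Song's maximal learning, and it holds with bounded capacity. This does not conflict with the necessity of infinite observations in \cite{Song}. That result uses a common lower bound on the probability that a predecessor declines to observe, and unbounded public stakes remove that bound.

\section{Discussion}

\subsection{A Single Observation}

When the hidden term is small relative to the signal, the panel can be replaced by one predecessor, provided that she is selected after the signal arrives. Let $\rho=\int\sqrt{f_0f_1}<1$.

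\begin{prop}\label{prop:one}
Assume the signal-first timing, $c=0$, and $K(n)\ge1$ for all large $n$. If $\rho\,\E\cosh(\xi/2)<1$, asymptotic learning occurs in every equilibrium.
\end{prop}

If $\ell$ is normal given the state and $\xi$ is centered normal, the condition says that $\xi$ has smaller variance than $\ell$. The proposition also shows that, under this timing, the constant in Theorem \ref{thm:no} cannot be improved for $K=1$. If $\kappa<\frac12$, one observation fails for every bounded signal structure. If $\kappa>\frac12$, then $\E\cosh(\xi/2)$ is finite, and one observation succeeds for sufficiently accurate binary signals.

\subsection{Large Cohorts}

The logit example leaves a gap between orders $\sigma$ and $\sigma^2\log^2(2\sigma)$. I have not closed this gap in the sequential model. It can be closed, up to the logarithm, in a large-population version in the style of \cite{BF}.

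In the \emph{cohort model}, cohorts $r=1,2,\dots$ move in turn, and each contains a continuum of agents with every label. An agent names at most $K$ pairs, each consisting of an earlier cohort and a label. For each pair she sees, at no cost, the action of an independently drawn member. The observed actions are thus independent given the state. Let $V_r$ be the equilibrium loss profile of cohort $r$.

\begin{prop}\label{prop:cohort}
The following hold in every equilibrium of the cohort model.
\begin{itemize}
\item[(a)] If the hidden term has an exponential moment and $K\ge K^*$, then $V_r(0)\le e^{-(r-1)\Delta^2/10}$.
\item[(b)] Suppose that $\xi$ is logistic with scale $\sigma$ and that $Q=\max_\theta\E_\theta e^{2|\ell|}<\infty$. If $1\le K\le(\sigma/50Q)^2$, then agents of every cohort and label err with probability at least $0.46$.
\end{itemize}
\end{prop}

For fixed signals with $Q<\infty$, the capacity needed in the logit cohort model is therefore $\sigma^{2+o(1)}$ as $\sigma\to\infty$.

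\subsection{More Than Two States}

Return to the sequential model, and let the state be uniform on a finite set $\Theta$. The signal densities $f_\theta$ are strictly positive and define pairwise distinct distributions. Agent $n$ chooses $a_n\in\Theta$ and loses $e^{\tau_n(\theta)}$ if $a_n\ne\theta$. Here $\tau_n=y_n+\xi_n\in\R^\Theta$, with the same independence assumptions as before.

\begin{prop}\label{prop:many}
Suppose that $c=0$, that labels have full support on $\R^\Theta$, and that every coordinate of $\xi$ has an exponential moment. There is a finite $K^{**}$ such that, if $K(n)\ge K^{**}$ for all large $n$, asymptotic learning occurs in every equilibrium.
\end{prop}

\section{Conclusion}

When tastes combine a public label of full support with an independent hidden term that has an exponential moment, a fixed number of freely chosen observations is enough for society to learn. This holds in every equilibrium and for every informative signal structure. Under the regularity conditions of Corollary \ref{cor:iff}, exponential tails are also necessary.

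Three questions remain open. The first is the order of the least sufficient capacity in the sequential model. The second is the speed of learning there, on which the compactness argument of Lemma \ref{lem:limit} gives no information. The third is what happens when labels are bounded or absent, since the proof uses panels centered at every point of the taste axis.

\appendix
\section*{APPENDIX}

I use two results of Hoeffding \cite{Hoe}. First, if $k$ independent Bernoulli variables have average mean $\bar p\le\frac12$, the probability that at least half of them equal $1$ is at most
\begin{equation}\label{eq:hoe}
\big(4\bar p(1-\bar p)\big)^{k/2}\le\exp\big(-2k(\tfrac12-\bar p)^2\big).
\end{equation}
Second, if $|Y|\le a$, then $\E e^{wY}\le\exp(w\E Y+w^2a^2/2)$ for all real $w$.

Two properties of a tame function $U$ follow directly from the definition. For every $u\in\R$ and $\delta>0$,
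\begin{equation}\label{eq:tame}
4U(0)\le\int U,\qquad e^{-\delta/4}\int U\le\delta\sum_{i\in\Z}U(i\delta+u)\le e^{\delta/4}\int U .
\end{equation}

Throughout, $N$ is a fixed infinite set of agents along which $K(n)\to\underline K$. Since $V_{n,k}$ is nonincreasing in $n$ and in $k$, we have pointwise
\begin{equation}\label{eq:conv}
\limsup_n V_n\le V,\qquad\lim_{n\in N}V_n=V .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Almost surely, every real $y$ is the limit of $y_n$ along some subsequence of $N$. Along it, optimality and tameness give
\[
L_{y+t}(A_n(t))\le e^{|y-y_n|/2}\,V_n(y_n+t)\le e^{|y-y_n|}\,V_n(y+t)\longrightarrow V(y+t).
\]
So $V$ is attained.

If $\int V=0$, then $V_n(0)\to0$ by \eqref{eq:tame} and \eqref{eq:conv}. Given the labels and her taste, agent $n$ errs with probability at most $e^{|\tau_n|/2}V_n(\tau_n)\le e^{|\tau_n|}V_n(0)$. The distribution of $\tau_n$ does not depend on $n$, so this bound tends to zero in probability. Hence $\Prob(a_n\ne\theta)\le\E\min\{1,e^{|\tau_n|}V_n(0)\}\to0$.
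\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
For each $i$, take the sequence of agents that Definition \ref{def:att} provides for $y=i\delta$. The functions $A_n(\omega,t)$ are bounded in the Hilbert space $L^2(\Prob_\theta\otimes H)$. Pass to a subsequence $N_i$ along which they converge weakly for both values of $\theta$. Call the limits $\bar A_i^\theta$. They can be taken to have values in $[0,1]$.

(a) On $|t|\le T$ the weights $e^{\pm(i\delta+t)/2}$ are bounded. By weak convergence, the integral in (a) restricted to $|t|\le T$ equals
\[
\lim_{n\in N_i}\int_{|t|\le T}L_{i\delta+t}(A_n(t))\,dH(t).
\]
The integrands are uniformly bounded, so by the reverse Fatou lemma this is at most $\E U(i\delta+\xi)$. Let $T\to\infty$.

(b) Put $\pi_n=\int A_n(t)\,dH(t)$. Along $N_i$ we have $\pi_n\to p_i^\theta$ weakly in $L^2(\Prob_\theta)$. Since $\xi_n$ is independent of all the other variables,
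\[
\pi_n=\E_\theta[a_n\mid s_1,\dots,s_n,\xi_1,\dots,\xi_{n-1}].
\]
For $n'<n$, the variable $a_{n'}-\pi_{n'}$ is a function of the conditioning variables. The sequence $(a_n-\pi_n)$ is therefore orthogonal and bounded, so it converges weakly to zero by Bessel's inequality. Thus $a_n\to p_i^\theta$ weakly along $N_i$.

The function $\hat g$ is affine in each argument, with coefficients bounded on $[0,1]^J$. Start from $\E_\theta\hat g((p_i^\theta)_{i\in J})$ and replace the arguments one at a time, substituting $a_{n_i}$ for $p_i^\theta$. By weak convergence we can choose $n_i\in N_i$, later than the agents already chosen, so that the expectation changes by less than $\eta/|J|$ in both states. Since $\hat g=g$ on $\{0,1\}^J$, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:panel}]
Let $Z=\delta\sum_i\E[e^{(i\delta+\xi)/2}\phi_i(\xi)]$. The claim is trivial if $Z=0$ or $Z=\infty$. Otherwise define $X$ by $Z=2e^{X/2}$. Fix $j$, put $u=j\delta-X$, and let $\bar p$ be the average of $p_i$ over $|i-j|\le m$. I first show that
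\begin{equation}\label{eq:claim}
M_j\le e^{-u/\varepsilon}\quad\text{whenever }u\ge\varepsilon .
\end{equation}

\emph{Step 1: a bound on $\bar p$.} Let $I$ be uniform on $\{-m,\dots,m\}$ and let $\mathcal E$ be exponential with mean $2$, with $I$, $\mathcal E$ and $\xi$ independent. For $\phi\in[0,1]$ and $v\in\R$,
\[
\phi\le\phi e^{v/2}+(1-e^{v/2})^+=\phi e^{v/2}+\Prob(\mathcal E\le-v).
\]
Apply this with $\phi=\phi_i(\xi)$ and $v=(i-j)\delta+\xi+t$, where $t$ is a free parameter. Take expectations and average over the panel. The first term contributes at most $e^{(t-j\delta)/2}Z/(k\delta)$. Since $k\delta=2R$,
\begin{equation}\label{eq:pbar}
\bar p\le\frac{e^{(t-u)/2}}{R}+\Prob(\delta I+\xi+\mathcal E\le-t).
\end{equation}

\emph{Step 2: the range $\varepsilon\le u\le4R$.} Take $t=\min\{u,R/2\}$. Then $t\ge\varepsilon$ and $t\ge u/8$. Adding to $\delta I$ an independent uniform variable on $[-\delta/2,\delta/2]$ gives a uniform variable on $[-R,R]$. Hence $\Prob(\delta I\le w)\le(R+w+\delta/2)^+/(2R)$ for every $w$. Using $\E(\xi+\mathcal E)=2$ and $t\le R/2$, we get
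\begin{align*}
2R\,\Prob(\delta I+\xi+\mathcal E\le-t)&\le\E(R-t+\delta/2-\xi-\mathcal E)^+\\
&\le R-t+\delta/2-2+\E(\xi+\mathcal E-R/2)^+ .
\end{align*}
By \eqref{eq:b}, $\Prob(|\xi|\ge w)\le2e^{-w/b}$. Therefore
\begin{align*}
\E(\xi+\mathcal E-R/2)^+&\le\E(\xi-R/4)^++\E(\mathcal E-R/4)^+\\
&\le2be^{-R/(4b)}+2e^{-R/8}\le4be^{-R/(8b)}=\varepsilon/4 .
\end{align*}
The first term in \eqref{eq:pbar} is at most $1/R$, which cancels the contribution of the $-2$ above. Since $\delta\le\varepsilon/2$,
\[
\bar p\le\frac12-\frac{t-\varepsilon/2}{2R}\le\frac12-\frac{t}{4R}.
\]
By \eqref{eq:hoe}, together with $t^2\ge\varepsilon u/8$ and $k\ge64R^2/\varepsilon^2$,
\[
M_j\le\exp\Big(-\frac{kt^2}{8R^2}\Big)\le e^{-u/\varepsilon}.
\]

\emph{Step 3: the range $u>4R$.} Take $t=u/2$ in \eqref{eq:pbar}. Since $\delta I+\mathcal E\ge-R>-u/4$,
\[
\bar p\le e^{-u/4}+\Prob(\xi\le-u/4)\le3e^{-u/(4b)}.
\]
We have $e^{u/(8b)}\ge e^{R/(2b)}>12$, so $4\bar p\le e^{-u/(8b)}$. By \eqref{eq:hoe} and $k\ge16b/\varepsilon$,
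\[
M_j\le(4\bar p)^{k/2}\le e^{-ku/(16b)}\le e^{-u/\varepsilon}.
\]
This proves \eqref{eq:claim}.

\emph{Step 4: summation.} Let $\Psi(u)=\min\{1,e^{1-u/\varepsilon}\}$. By \eqref{eq:claim}, $M_j\le\Psi(j\delta-X)$ for every $j$. The function $\Psi$ is nonincreasing, and
\[
\int e^{u/2}\Psi(u)\,du=2e^{\varepsilon/2}\Big(1+\frac{\varepsilon}{2-\varepsilon}\Big)\le2e^{3\varepsilon/2}.
\]
Comparing the $j$th term with the integral over $[(j-1)\delta,j\delta]$ gives
\[
\delta\sum_je^{j\delta/2}M_j\le e^{\delta/2}\int e^{x/2}\Psi(x-X)\,dx\le e^{(\delta+3\varepsilon)/2}\cdot2e^{X/2}=e^{(\delta+3\varepsilon)/2}Z .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:imit}]
Apply Lemma \ref{lem:limit} with the $\delta$ of \eqref{eq:par}. Let $M_j^\theta(\omega)$ be the probability that the majority of independent Bernoulli variables with means $p_i^\theta(\omega)$, $|i-j|\le m$, differs from $\theta$. Part (b) of that lemma, applied to the majority function with $\eta\to0$, gives
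\[
W_k(j\delta)\le e^{j\delta/2}\,\E_0M_j^0+e^{-j\delta/2}\,\E_1M_j^1\quad\text{for every }j .
\]
For each $\omega$, Lemma \ref{lem:panel} with $\phi_i=\bar A_i^0(\omega,\cdot)$ gives
\[
\sum_je^{j\delta/2}M_j^0\le e^{(\delta+3\varepsilon)/2}\sum_i\int e^{(i\delta+t)/2}\bar A_i^0(\omega,t)\,dH(t).
\]
The variable $-\xi$ also satisfies \eqref{eq:b}. Applying the same lemma to it, with $\phi_i(t)=1-\bar A^1_{-i}(\omega,-t)$, gives
\[
\sum_je^{-j\delta/2}M_j^1\le e^{(\delta+3\varepsilon)/2}\sum_i\int e^{-(i\delta+t)/2}\big(1-\bar A_i^1(\omega,t)\big)\,dH(t).
\]
Take expectations under $\Prob_0$ and $\Prob_1$ respectively, add, and use Lemma \ref{lem:limit}(a):
\[
\sum_jW_k(j\delta)\le e^{(\delta+3\varepsilon)/2}\,\E\sum_iU(i\delta+\xi).
\]
Both $W_k$ and $U$ are tame. By \eqref{eq:tame}, $\int W_k\le e^{\delta+3\varepsilon/2}\int U\le e^{2\varepsilon}\int U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:impr}]
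Let $q_\theta^+=\Prob_\theta(\ell>0)$ and $q_\theta^-=1-q_\theta^+$. These numbers lie in $(0,1)$. Put $\ell^\pm=\log(q_1^\pm/q_0^\pm)$. Take any two $k$-rules $d^+$ and $d^-$. Under either timing, a sufficiently late agent with capacity $2k$ can observe the arguments of both. She can then follow $d^+$ if her signal has $\ell>0$, and $d^-$ otherwise. The value of $L_x$ for this decision is
\[
\sum_\pm\Big[e^{x/2}q_0^\pm\,\Prob_0(d^\pm=1)+e^{-x/2}q_1^\pm\,\Prob_1(d^\pm=0)\Big]=\sum_\pm\sqrt{q_0^\pm q_1^\pm}\;L_{x-\ell^\pm}(d^\pm).
\]
Hence $V(x)\le\sum_\pm\sqrt{q_0^\pm q_1^\pm}\,W_k(x-\ell^\pm)$. Integrating gives $\int V\le\rho'\int W_k$, where $\rho'=\sum_\pm\sqrt{q_0^\pm q_1^\pm}$. By the Cauchy--Schwarz inequality,
\[
2\Delta=\sum_\pm\Big|\sqrt{q_1^\pm}-\sqrt{q_0^\pm}\Big|\Big(\sqrt{q_1^\pm}+\sqrt{q_0^\pm}\Big)\le\sqrt{(2-2\rho')(2+2\rho')},
\]
so $\rho'\le\sqrt{1-\Delta^2}$.
\end{proof}

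\begin{proof}[Proof of Theorem \ref{thm:yes}]
Take $\varepsilon=\Delta^2/5$, define $k$ by \eqref{eq:par}, and let $K^*=2k$. This satisfies the stated bound. Since $\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}$, Lemmas \ref{lem:imit} and \ref{lem:impr} give
\begin{equation}\label{eq:contr}
\int V\le e^{-\Delta^2/10}\int U\quad\text{for every attained }U .
\end{equation}
By Lemma \ref{lem:basic}, we may almost surely take $U=V$. As $\int V$ is finite, it is zero. The second part of Lemma \ref{lem:basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
Write $\bar H(t)=\Prob(\xi>t)$, and choose $\gamma$ with $\kappa<\gamma<1/(2K)$. There is $t_0$ such that $\bar H(t)\le e^\gamma\bar H(t+1)$ for all $t\ge t_0$. With $C_0=e^\gamma/\bar H(t_0)$, monotonicity of $\bar H$ then gives
\begin{equation}\label{eq:tail}
C_0^{-1}e^{-\gamma|w|}\le\frac{\bar H(t+w)}{\bar H(t)}\le C_0e^{\gamma|w|}\quad\text{for all }t,w\in\R .
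\end{equation}
Put
\[
D=C_0e^\gamma\max_\theta\E_\theta e^{\gamma|\ell|},\qquad\Gamma=\frac{2K\log D}{1-2K\gamma}.
\]
These are finite because $\gamma<1/(2K)\le\frac12$.

Fix the labels. I claim that every action profile of every set of at most $K$ agents has positive probability in both states, and a log-likelihood ratio in $[-\Gamma,\Gamma]$. This is trivial for the empty set. Suppose it holds for subsets of $\{1,\dots,n-1\}$, and consider any agent $j\le n$.

Her neighborhood is determined by her own signal and hidden term, which are independent of earlier actions given the state. Her posterior log-odds are therefore $\ell(s_j)$ plus the log-likelihood ratio of the profile she sees. Almost surely, she chooses $0$ if $\tau_j>\ell(s_j)+\Gamma$ and $1$ if $\tau_j<\ell(s_j)-\Gamma$. Thus
\[
\E_\theta\bar H(\ell+\Gamma-y_j)\le\Prob_\theta(a_j=0\mid a_1,\dots,a_{j-1})\le\E_\theta\bar H(\ell-\Gamma-1-y_j).
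\]
By \eqref{eq:tail} and Jensen's inequality, this probability is within a factor $De^{\gamma\Gamma}$ of $\bar H(-y_j)$ in both states. By the symmetry of $\xi$, the conditional probability of $a_j=1$ is within the same factor of $\bar H(y_j)$.

By averaging, these bounds remain valid conditional on any subset of the earlier actions. Apply the chain rule to a set of at most $K$ agents in $\{1,\dots,n\}$, taken in order of time. Every profile has positive probability, and its log-likelihood ratio is at most $2K(\log D+\gamma\Gamma)=\Gamma$ in absolute value. This proves the claim.

It follows that $\Prob(a_n\ne\theta)\ge\frac12\Prob(\tau_n>\ell(s_n)+\Gamma\mid\theta=1)$. The right side is positive and does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Theorem \ref{thm:yes} shows that (a) implies (b). Equilibria exist, so (b) implies (c). If $\kappa=0$, Theorem \ref{thm:no} applies to every $K$, so (c) implies (a).
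\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Condition on labels and stakes. Lemmas \ref{lem:limit}--\ref{lem:impr} do not use $c=0$, so \eqref{eq:contr} remains valid.

(a) Agent $n$ can pay $c$ and reach $V_n$, or take a constant action for free. If $\lambda_n\ge\lambda$, her equilibrium decision therefore satisfies
\[
L_x(A_n(t))\le\min\{V_n(x)+\eta,\ e^{-|x|/2}\}\quad\text{at }x=y_n+t .
\]
Almost surely, every real number is a limit of labels of agents in $N$ with $\lambda_n\ge\lambda$. As in Lemma \ref{lem:basic}, the tame function $U(x)=\min\{V(x)+\eta,e^{-|x|/2}\}$ is then attained. Moreover,
\[
\int U\le\int V+\int\min\{\eta,e^{-|x|/2}\}\,dx=\int V+4\eta\Big(1+\log\frac1\eta\Big).
\]
Combining this with \eqref{eq:contr} and $e^{\Delta^2/10}-1\ge\Delta^2/10$ gives $\int V\le40\Delta^{-2}\eta(1+\log(1/\eta))$. The claim follows from \eqref{eq:tame}, tameness and \eqref{eq:conv}.

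(b) Letting $\lambda\to\infty$ along a sequence in (a) gives $V_n(x)\to0$ for all $x$, almost surely. An agent cannot do better than one who may buy the state at price $c$ under the same timing. Conversely, she can pay whenever that agent would, and then use a plan that reaches $V_n$. With taste $x$ and stake $\lambda'$, her additional loss is at most $\lambda'V_n(x)/2$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Being tame, $V$ is locally Lipschitz, with $|V'|\le V/2$ almost everywhere. Put $u_0=V/2+V'$ and $u_1=V/2-V'$. These functions are nonnegative. Each has integral $\frac12\int V$, because $V$ vanishes at $\pm\infty$.

By Fubini's theorem, almost every $y$ is such that $V$ is differentiable at $y+t$ for $H$-almost every $t$. Fix such a $y$ and such a $t$, and put $x=y+t$. Take agents in $N$ with $y_n\to y$. Let $(\alpha,\beta)$ be any limit point of $(\Prob_0(A_n(t)=1),\Prob_1(A_n(t)=0))$. By optimality and \eqref{eq:conv}, the function $z\mapsto e^{z/2}\alpha+e^{-z/2}\beta$ lies above $V$ and touches it at $x$. Matching values and derivatives gives $e^{x/2}\alpha=u_0(x)$ and $e^{-x/2}\beta=u_1(x)$. So the limit point is unique. By bounded convergence in $t$,
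\[
W_1(y)\le\lim_nL_y(a_n)=\E\big[e^{-\xi/2}u_0(y+\xi)+e^{\xi/2}u_1(y+\xi)\big].
\]
Integrating over $y$ gives $\int W_1\le\E\cosh(\xi/2)\int V$.

Under the signal-first timing an agent can follow a different $1$-rule $d_s$ for each signal $s$. As in Lemma \ref{lem:impr}, the resulting value of $L_x$ is $\int\sqrt{f_0(s)f_1(s)}\,L_{x-\ell(s)}(d_s)\,ds$. Choose each $d_s$ optimally among the finitely many available at date $n$, and let $n\to\infty$. Dominated convergence gives
\[
V(x)\le\int\sqrt{f_0(s)f_1(s)}\;W_1(x-\ell(s))\,ds .
\]
Hence $\int V\le\rho\int W_1\le\rho\,\E\cosh(\xi/2)\int V$. So $\int V=0$, and Lemma \ref{lem:basic} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cohort}]
(a) Let $\bar A_i^\theta(t)$ be the probability of action $1$ in state $\theta$ for a member of cohort $r$ with label $i\delta$ and hidden term $t$. Since draws are independent, both conclusions of Lemma \ref{lem:limit} hold exactly for members of cohort $r$, with $U=V_r$. The proofs of Lemmas \ref{lem:imit} and \ref{lem:impr} then give $\int V_{r+1}\le e^{-\Delta^2/10}\int V_r$. Now use $\int V_1\le4$ and \eqref{eq:tame}.

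(b) Put $\zeta=8Q/\sigma$. The assumptions give $\sigma\ge50$, $\zeta\le0.16$ and $27K\zeta^2\le0.6912<\log2$. For a label $y$, let $q=H(-y)$. I show by induction on the cohort that the action $a$ of a member with label $y$ satisfies
\begin{equation}\label{eq:flat}
|\Prob_\theta(a=1)-q|\le\zeta q(1-q)\quad\text{in both states}.
\end{equation}

Suppose this holds for all earlier cohorts. The log-likelihood ratio $Y$ of any observed action satisfies $|Y|\le\log\frac{1+\zeta}{1-\zeta}\le3\zeta$. Since $\E_0e^Y=\E_1e^{-Y}=1$, Hoeffding's second bound and Jensen's inequality give $|\E_\theta Y|\le9\zeta^2/2$. Using that bound again, $\E_\theta e^{\pm2Y}\le e^{27\zeta^2}$. By independence, the log-likelihood ratio $\Lambda$ of any list of at most $K$ actions satisfies $\E_\theta e^{2|\Lambda|}\le4$. This also holds in the first cohort, where $\Lambda=0$.

An agent with taste $\tau$ departs from the action $\mathbf 1\{\tau<0\}$ only if $|\Lambda|+|\ell|\ge|\tau|$. Condition on her signal and apply Markov's inequality. The probability of a departure is at most $4Qe^{-2|\tau|}$. The logistic density $h$ satisfies $h(-y)=q(1-q)/\sigma$ and $h(\tau-y)\le e^{|\tau|/\sigma}h(-y)$. Therefore
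\[
|\Prob_\theta(a=1)-q|\le4Q\,\frac{q(1-q)}{\sigma}\int e^{-|\tau|}\,d\tau=\zeta q(1-q),
\]
which is \eqref{eq:flat}. The error probability is thus at least $\frac12-\frac\zeta4\ge0.46$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Fix two states and call them $0$ and $1$. Define $L_x$, $V_n$, $V$ and $W_k$ as before, for binary decisions between these two states. The scalar hidden term is $\xi(0)-\xi(1)$, which has an exponential moment and may be taken to have mean zero. Generate the vector $\xi_n$ from this scalar and an independent uniform variable. In Lemma \ref{lem:limit}, list the uniform variable alongside $s_n$. The role of agent $n$'s binary action is played by $\mathbf 1\{a_n=1\}$.

Consider agent $n$ with a given taste vector $\tau$, and put $x=\tau(0)-\tau(1)$. She could use the optimal binary plan, so her equilibrium action satisfies
\[
L_x(\mathbf 1\{a_n=1\})\le V_n(x)+e^{-(\tau(0)+\tau(1))/2}\sum_{\theta\ne0,1}e^{\tau(\theta)} .
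\]
Almost surely, for every $y$ there are agents in $N$ with $y_n(0)\to y/2$, $y_n(1)\to-y/2$ and $y_n(\theta)\to-\infty$ for every other $\theta$. Along them the last term tends to zero for each value of the hidden vector. Averaging over the uniform variable with the reverse Fatou lemma shows that $V$ is attained.

If $\underline K$ is at least the $K^*$ of this pair, \eqref{eq:contr} gives $V=0$. Along the sequence for $y=0$, bounded convergence then gives $\Prob_0(a_n=1)\to0$ and $\Prob_1(a_n=1)\to1$.

Let $K^{**}$ be the maximum of $\binom{|\Theta|}{2}$ and the values of $K^*$ over all pairs. A late agent can observe, for each pair of states, one predecessor who separates that pair with arbitrarily small error. She can then choose a state that wins all its comparisons, if there is one. The error probability of this plan tends to zero in every state. By optimality, her equilibrium error probability tends to zero uniformly over any compact set of tastes. Since tastes are identically distributed, asymptotic learning follows.
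\end{proof}

\end{document}
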